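# Oracle bounds for trend estimation under arbitrary stationary errors and their applications

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study regression on a shift-invariant time trend, such as a polynomial, seasonal or harmonic trend. The errors are only assumed to be weakly stationary, and their autocovariances are unknown. We estimate the trend at a given date by the value of a zero-sum game whose payoff matrix is the Hankel matrix of $2k-1$ observations. Its mean squared error is at most $K$ times that of every linear unbiased estimator that uses the corresponding $k$ observations and has variance at most $K/k$ under unit white noise. This includes estimators built from the true autocovariances. The bound extends to nonlinear competitors when risks are maximized over the error laws with given autocovariances. For a constant mean, odd $k\ge3$ and $2\le K\le k^2$, the number $2k-1$ cannot be lowered, and the factor $K$ cannot be brought below $K-1$.

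For polynomial trends we then construct an estimator that is equivalent in mean square to infeasible generalized least squares, uniformly over large classes of errors. These include all ARFIMA processes with a given memory parameter $0\le d<1/2$ and uncorrelated innovations whose inverse roots $a_i$ have $\sum_i|1-a_i|^{-1}$ below a given bound of order $o(n)$. No linear estimator has bounded inefficiency over these classes once cycles of arbitrary amplitude are included, as our result allows.

*AMS 2000 subject classifications:* Primary 62M10; secondary 62J05, 62C20

KEY WORDS: Regression model with time series errors; Detrended time series; Feasible generalized least squares; Hankel matrix; Oracle inequality; Uniform efficiency.

## 1 INTRODUCTION

Suppose that we observe

$$y_t=m_t+z_t,\qquad m_t=\mathbf x_t'\boldsymbol\beta,\qquad t=1,\dots,n, \tag{1.1}$$

where the $\mathbf x_t\in R^p$ are known, $\boldsymbol\beta$ is unknown, and $\{z_t\}$ is weakly stationary with mean zero. Let $R(k)$ denote the covariance matrix of $k$ consecutive errors. If $R(n)$ is known, generalized least squares (GLS) gives the best linear unbiased estimator of the trend, and this requires nothing beyond second moments. This paper asks how much of that accuracy survives, under the same minimal assumptions, when $R(n)$ is unknown.

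The usual procedure is to detrend the series and estimate $R^{-1}(n)$ from the residuals. Its mean square analysis requires inverse moments of a $k$-dimensional sample autocovariance matrix. Extending work of Ing and Wei (2003), Cheng, Ing and Yu (2015) bounded these moments for detrended series and deduced moment convergence of an estimator of $R^{-1}(n)$. For this they assume a linear process with independent innovations having all moments, a conditional small-ball condition, a positive spectral density, and $k\asymp n^\theta$ with $\theta<\min\{1/2,1-2d\}$. Ing, Chiou and Guo (2016) obtained rates in probability for the associated feasible GLS estimator.

For a fixed and regular error process, the efficiency question is well understood. Grenander (1954) showed that least squares is asymptotically efficient for polynomial and trigonometric trends when the spectral density is positive and continuous. Amemiya (1973) studied feasible GLS based on long autoregressions. Long memory was treated by Adenstedt (1974), Yajima (1988) and Dahlhaus (1995), the last of whom constructed efficient estimators. Ginovyan (2026) gives a recent account for the mean.

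These results concern one regular spectrum at a time. At any given sample size, a sufficiently sharp spectral peak makes least squares arbitrarily inefficient, even if the peak is far from the frequency of the trend. Canjels and Watson (1997) analyzed the different difficulty caused by one autoregressive root near unity. We know of no earlier finite-sample oracle bound for trend estimation that compares with GLS weights and holds for all stationary errors.

Our starting point is that time-invariant filters commute. Suppose that an unknown filter $w$ preserves the trend and makes the errors small. Applying a second such filter $v$, of moderate norm, cannot undo this, and the order of application is immaterial. Let one player choose $v$ to maximize the twice-filtered value and another choose $w$ to minimize it. Either player may use the unknown good filter, so the value of the game is close to the trend. No matrix is inverted, and no concentration property of the sample autocovariances is used.

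Several ingredients have precedents. Choosing a minimum-variance filter from data goes back to Capon (1969). Restricting its response to white noise is standard in array processing (Cox, Zeskind and Owen, 1987). Convolutions of two candidate filters are used by Goldenshluger and Lepski (2008) and Juditsky and Nemirovski (2009); see also Ostrovskii (2024). In those three papers the structure of the signal is unknown and the noise is white, whereas here the unknown structure is that of the noise.

Section 2 contains the oracle bound (Theorem 1), its extension to nonlinear competitors (Theorem 2), and lower bounds (Theorem 3). Section 3 gives two applications. The first is a uniform mean square equivalence with full-sample GLS for polynomial trends, over neighborhoods of a reference spectrum (Theorem 4 and Corollary 1). The second shows that in harmonic regression, for every stationary error process, the restriction on the filter can be dropped at most frequencies if one accepts a bound in probability (Theorem 5).

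## 2 Oracle bounds

Let $\mathcal S$ be the linear space of possible trends, regarded as sequences on the integers, and let $T$ be the shift, $(Tm)_t=m_{t+1}$. We use two conditions.

(C1). $T\mathcal S=\mathcal S$.

(C2). $E(z_t)=0$ and $E(z_tz_{t+h})=\int e^{ih\lambda}\,dF(\lambda)$ for a finite symmetric measure $F$ on the circle $(-\pi,\pi]$.

**Remark 1.** Condition (C1) holds for polynomials of bounded degree, a full set of seasonal dummies, pairs $(\cos\theta t,\sin\theta t)$, and sums and products of these spaces. It is close to condition (3.10) of Cheng, Ing and Yu (2015). Under (C2) the errors may be discrete, nonlinear, nonergodic or deterministic, and $R(k)$ may be singular.

Relabel time so that the date of interest is $0$. Let $J$ be a set of $k$ consecutive integers, and suppose that $y_t$ is observed at the $2k-1$ dates in $J+J$. Thus $J$ is the observation window contracted by one half toward the date of interest. Call $w\in R^J$ *unbiased* if $\sum_jw_jm_j=m_0$ for all $m\in\mathcal S$, and put

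$$\mathcal W_K=\{w\text{ unbiased}:\ k\|w\|^2\le K\},\qquad B_K(F)=\min_{w\in\mathcal W_K}w'R(k)w .$$

For a constant mean, $K$ is the tolerated inefficiency under white noise. The benchmark $B_K(F)$ is the smallest variance that can be reached within this tolerance by someone who knows $F$.

With the symmetric Hankel matrix $H=(y_{i+j})_{i,j\in J}$, define

$$\hat m_0=\min_{w\in\mathcal W_K}\ \max_{v\in\mathcal W_K}\ v'Hw . \tag{2.1}$$

**Theorem 1.** *Assume* (C1) *and $\mathcal W_K\neq\emptyset$. For any real sequence $\{z_t\}$ and any $w\in\mathcal W_K$, put $e_i=\sum_{j\in J}w_jz_{i+j}$. Then*

$$(\hat m_0-m_0)^2\le\frac Kk\sum_{i\in J}e_i^2 . \tag{2.2}$$

*If $\mathcal S$ contains the constants, then also*

$$(\hat m_0-m_0-e_0)^2\le\frac Kk\sum_{i\in J}(e_i-e_0)^2 . \tag{2.3}$$

*In particular, under* (C2),

$$E(\hat m_0-m_0)^2\le K\,B_K(F). \tag{2.4}$$

*Proof.* The set $\mathcal W_K$ is compact and convex, and the payoff is bilinear. By the minimax theorem, the minimum and maximum in (2.1) can be interchanged. Give the strategy $w$ first to the maximizing player and then to the minimizing player. Since $H=H'$, this yields

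$$\min_{v\in\mathcal W_K}v'Hw\ \le\ \hat m_0\ \le\ \max_{v\in\mathcal W_K}v'Hw . \tag{2.5}$$

By (C1), $\sum_jw_jm_{i+j}=m_i$ for every $i$. Hence, for $v\in\mathcal W_K$,

$$v'Hw=\sum_iv_i(m_i+e_i)=m_0+\sum_iv_ie_i .$$

The Cauchy–Schwarz inequality and (2.5) give (2.2). If the constants belong to $\mathcal S$, then $\sum_iv_i=1$. In that case $\sum_iv_ie_i=e_0+\sum_iv_i(e_i-e_0)$, which gives (2.3). Finally, $E(e_i^2)=w'R(k)w$ under (C2), and (2.4) follows. □

**Remark 2.** The estimator can be written in terms of a detrended sample autocovariance matrix. Let $M$ be the orthogonal projection onto the restriction of $\mathcal S$ to $J$. Let $v^0$ be the least squares weight vector, and put $K_0=k\|v^0\|^2$ and $\hat R(k)=k^{-1}H(I-M)H$. Maximizing over $v$ gives

$$\hat m_0=\min_{w\in\mathcal W_K}\Big\{v^{0\prime}Hw+(K-K_0)^{1/2}\big(w'\hat R(k)w\big)^{1/2}\Big\},$$

which is a convex program. For a constant mean and no norm restriction, the stationary value of the payoff is formally $1/(\mathbf 1'H^{-1}\mathbf 1)$. This is the sequence transformation of Shanks (1955).

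**Remark 3.** If the GLS weights for the window $J$ lie in $\mathcal W_K$, then $B_K(F)$ is the GLS variance itself. This holds, for instance, when $\lambda_{\min}(R(k))\ge\sigma^2>0$ and the GLS variance is at most $K\sigma^2/k$. No upper bound on the spectrum is involved.

We next allow nonlinear competitors. Let $\tau$ be a measurable function of $(y_t)_{t\in I}$, where $I$ is finite, and let $R$ be a nonnegative definite matrix. Define

$$r(\tau,R)=\sup E(\tau-m_0)^2,$$

where the supremum is over $m\in\mathcal S$ and all error vectors with mean zero and covariance $R$. For a linear unbiased estimator this is simply its variance. The following lemma shows that nonlinearity does not help when only two covariance matrices are in question. Its last step is the Hahn–Banach argument familiar from optimal recovery (Micchelli and Rivlin, 1977).

**Lemma 1.** *If $r_i=r(\tau,R_i)<\infty$ for $i=1,2$, then there is an unbiased $w\in R^I$ with $w'R_iw\le r_i$ for $i=1,2$.*

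*Proof.* Given $a\ne0$, let $\pi_a=1/(1+\|a\|^2)$. Let $\xi=a$ with probability $\pi_a$. Otherwise let $\xi=-a/\|a\|^2+(1-\pi_a)^{-1/2}\eta$, where $\eta$ is standard normal on the orthogonal complement of $a$. Then $\xi$ has mean zero and identity covariance. Taking $R_i^{1/2}\xi$ as the error vector gives

$$|\tau(m+R_i^{1/2}a)-m_0|\le\{r_i(1+\|a\|^2)\}^{1/2},\qquad m\in\mathcal S. \tag{2.6}$$

This also holds for $a=0$, because a vector with mean zero and identity covariance can vanish with probability arbitrarily close to one.

Suppose that $m\in\mathcal S$ equals $R_1^{1/2}a_1+R_2^{1/2}a_2$ on $I$. The data vector $sR_1^{1/2}a_1$ can also be written as $sm-sR_2^{1/2}a_2$. Apply (2.6) to both representations, divide by $s$, and let $s\to\infty$. We obtain

$$|m_0|\le r_1^{1/2}\|a_1\|+r_2^{1/2}\|a_2\|. \tag{2.7}$$

In particular, $m|_I\mapsto m_0$ is a well-defined linear functional on $\mathcal S|_I$.

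Let $\mathcal E$ be the sum of the ranges of $R_1$ and $R_2$. The infimum of the right side of (2.7) over representations defines a seminorm on $\mathcal E$, which dominates the functional on $\mathcal E\cap\mathcal S|_I$. Extend the functional from this intersection to $\mathcal E$, preserving the domination. The extension and the original functional together define a functional on $\mathcal E+\mathcal S|_I$. Represent it by a vector $w$. Then $w$ is unbiased and $|w'R_i^{1/2}a|\le r_i^{1/2}\|a\|$ for all $a$, as required. □

**Theorem 2.** *Assume* (C1). *Let $\tau$ be any estimator based on $(y_t)_{t\in J}$ with $r(\tau,I_k)\le K/k$, where $I_k$ is the identity matrix. Then, for every error process satisfying* (C2),

$$E(\hat m_0-m_0)^2\le K\,r(\tau,R(k)).$$

*Proof.* Lemma 1 with $R_1=R_2=I_k$ shows that $\mathcal W_K\ne\emptyset$. With $R_1=I_k$ and $R_2=R(k)$ it gives $B_K(F)\le r(\tau,R(k))$. Now use (2.4). □

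Thus one estimator matches, at every spectrum simultaneously, every procedure that is reliable under white noise. The competitor may be designed for the spectrum at which the comparison is made. Its risk, however, is taken in the worst case over laws with that spectrum, and not under one specified law.

The comparison costs a doubling of the window and a factor $K$, and it restricts the competitor under white noise. None of these three features can be removed.

**Theorem 3.** *Let $m_t\equiv\mu$.*

*(i) Let $k\ge3$ be odd and $2\le K\le k^2$. Suppose that an estimator $\tau$ based on $n$ consecutive observations satisfies $r(\tau,R(n))\le c\,B_K(F)$ for all $F$, with $c<\infty$. Then $n\ge2k-1$. If $n=2k-1$, then $c\ge K-1$.*

*(ii) Let $n\ge3$. No estimator based on $n$ observations has, for all $\mu$ and all stationary Gaussian errors, a mean squared error within a fixed factor of the GLS variance for three consecutive observations.*

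*Proof.* (i) Identify weight vectors with polynomials. For $a>0$, let

$$w_a(\zeta)=\frac1{k+a}\sum_{j=0}^{k-1}\{1+a(-1)^j\}\zeta^j,\qquad b=w_a(-1)=\frac{1+ak}{k+a}.$$

Then $w_a(1)=1$ and

$$k\|w_a\|^2=\frac{k^2+2ak+a^2k^2}{(k+a)^2}\le1+b^2 .$$

As $a$ ranges over $(0,\infty)$, $b$ ranges over $(1/k,k)$. We can therefore choose $a_1\neq a_2$ whose values of $b$ satisfy $b_1<b_2=(K-1)^{1/2}$. Both $w_{a_1}$ and $w_{a_2}$ belong to $\mathcal W_K$.

For $\zeta=e^{2ix}$,

$$(k+a)e^{-i(k-1)x}w_a(\zeta)=\frac{\sin kx}{\sin x}+a\,\frac{\cos kx}{\cos x}.$$

The right side has sign $(-1)^j$ at $x=j\pi/k$ for $0\le j\le(k-1)/2$. It thus has $(k-1)/2$ zeros in $(0,\pi/2)$. Counting conjugates, $w_a$ has $k-1$ distinct zeros on the unit circle. The polynomials $w_{a_1}$ and $w_{a_2}$ have no common zero, because $\sin kx$ and $\cos kx$ have none.

Let $F_i$ put mass $L$ at each zero of $w_{a_i}$ and mass one at frequency $\pi$. Then $B_K(F_i)\le b_i^2$. By Lemma 1, there is a polynomial $g_L$ of degree less than $n$ with $g_L(1)=1$ and

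$$L\sum_{\zeta:\,w_{a_i}(\zeta)=0}|g_L(\zeta)|^2+g_L(-1)^2\le cb_i^2,\qquad i=1,2. \tag{2.8}$$

Suppose that $n\le2k-1$. Interpolation at $1$ and at the $2k-2$ zeros shows that $g_L\to w_{a_1}w_{a_2}$ as $L\to\infty$. The limit has degree $2k-2$, so $n=2k-1$. Moreover, (2.8) gives $b_1^2b_2^2\le cb_1^2$, that is, $c\ge K-1$.

(ii) Let

$$z_t=\xi_1\cos\theta t+\xi_2\sin\theta t+\epsilon^3\eta_t,\qquad\theta\in\{\epsilon,2\epsilon\},$$

where $\xi_1,\xi_2,\eta_t$ are independent standard normal variables. The unbiased filter $(1-2\zeta\cos\theta+\zeta^2)/(2-2\cos\theta)$ has variance $O(\epsilon^2)$ as $\epsilon\to0$.

Condition on $(\xi_1,\xi_2)$, and compare the parameter values

$$(\theta,\mu,\xi_1,\xi_2)=(\epsilon,u,v_1,v_2)\quad\text{and}\quad(2\epsilon,\ u+3v_1/4,\ v_1/4,\ v_2/2),$$

where $(u,v_1,v_2)\in[0,1]\times[1,2]^2$. By Taylor expansion, the two mean vectors differ by $O(\epsilon^3)$ for fixed $n$. The common covariance is $\epsilon^6I_n$, so the total variation distance between the two laws stays bounded away from one.

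The two values of $\mu$ differ by at least $3/4$. Hence the two conditional risks of any estimator have a sum bounded away from zero. Integrate over $(u,v_1,v_2)$. The change of parameters is linear and invertible, and the normal density is bounded below on bounded sets. The maximal risk is therefore bounded away from zero as $\epsilon\to0$. □

**Remark 4.** Condition (C1) cannot simply be omitted. Let $m_t=\beta\{1+(-1)^t\}$ and let $\xi$ be standard normal. If $z_t=\xi$, then $y_0-y_1=m_0$. If $z_t=(-1)^t\xi$, then $y_0+y_1=m_0$. So $B_4(F)=0$ in both cases, with $J=\{0,1\}$. In both cases the series is the periodic extension of $(y_0,y_1)$. An estimator with zero risk in both would have to equal $y_0-y_1$ and $y_0+y_1$ almost everywhere, which is impossible at any sample size.

## 3 Applications

Inequality (2.3) is much stronger than (2.2) when the filtered errors vary slowly. In Section 3.1 we create this situation by a preliminary smoothing. Both the factor $K$ and the loss of half the sample then disappear from the leading term. Section 3.2 returns to the obstruction in Theorem 3(ii).

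### 3.1 Uniformly efficient estimation of a polynomial trend

Let $\mathcal S$ be the polynomials of degree less than $p$, with the norm $\|m\|_n^2=n^{-1}\sum_{t=1}^nm_t^2$. In this subsection, $C$ denotes constants depending only on $p$. Let $\tilde m^F$ be a GLS (best linear unbiased) estimator based on $y_1,\dots,y_n$ and the true $F$, and put

$$V_n(F)=E\|\tilde m^F-m\|_n^2 .$$

Let $\mathcal P_l$ be the set of real polynomials $\phi$ of degree at most $l$ with $\phi(1)=1$ and $|\phi|\le1$ on the unit circle. We abbreviate $|\phi(e^{i\lambda})|^2dF(\lambda)$ to $|\phi|^2dF$. Given a reference spectral measure $F_0$ and $\delta\ge0$, let $\mathcal N(F_0,l,\delta)$ be the set of $F$ satisfying the following condition.

(C3). There exist $c>0$ and $\phi,\chi\in\mathcal P_l$ such that

$$|\phi|^2dF\le(1+\delta)\,c\,dF_0\qquad\text{and}\qquad c\,|\chi|^2dF_0\le dF .$$

In words, each spectrum can be filtered to lie below the other without attenuation at frequency zero. The filters and the scale $c$ depend on $F$ and are unknown.

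We define the estimator for integers $l\ge1$ and $n\ge8pl$. Set

$$k=2pl,\qquad K=2p\,4^p,\qquad N=n-2k+2 .$$

For $0\le s\le2k-2$, let $u_s\in\mathcal S$ be the polynomial fitted to $(y_{s+t})_{1\le t\le N}$ by GLS computed under $F_0$. Then

$$u_s=T^sm+e_s,\qquad e_s=\sum_{t=1}^Ng_tz_{s+t}, \tag{3.1}$$

with nonrandom $g_t\in\mathcal S$. Fix a basis of $\mathcal S$ that is orthonormal for $\|\cdot\|_n$. Each coordinate of $u_s$ is a polynomial in $s$ of degree less than $p$, plus a stationary error. Apply (2.1), with $J=\{0,\dots,k-1\}$, to each coordinate series, and let $\hat m\in\mathcal S$ have the resulting coordinates.

**Theorem 4.** *Assume $V_n(F_0)>0$, and let*

$$\epsilon=\frac ln+\delta+\max_{|s|\le2k}\Big|\frac{V_{n+s}(F_0)}{V_n(F_0)}-1\Big| .$$

*There is $\epsilon_0>0$, depending only on $p$, with the following property. If $\epsilon\le\epsilon_0$, then every error process satisfying* (C2) *with $F\in\mathcal N(F_0,l,\delta)$ obeys*

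$$E\|\hat m-\tilde m^F\|_n^2\le C\epsilon\,V_n(F). \tag{3.2}$$

*If, in addition, $q\ge2$ and $(E|Z|^q)^{1/q}\le L(EZ^2)^{1/2}$ for every linear combination $Z$ of $z_1,\dots,z_n$, then*

$$E\|\hat m-\tilde m^F\|_n^q\le\{CL^2\epsilon\,V_n(F)\}^{q/2}. \tag{3.3}$$

*Proof.* Rescaling $F_0$ changes neither $\hat m$ nor $\epsilon$, so take $c=1$ and write $V=V_n(F_0)$. We use two standard facts. First, equivalence of norms for polynomials in $t/n$ gives, for $m\in\mathcal S$ and $|s|\le n/2$,

$$\|T^sm-m\|_n\le C\frac{|s|}n\|m\|_n,\qquad\big|\|m\|_{n+s}^2-\|m\|_n^2\big|\le C\frac{|s|}n\|m\|_n^2 . \tag{3.4}$$

Second, for any spectral measure $F$, every linear unbiased estimator $\check m\in\mathcal S$ based on $y_1,\dots,y_n$ satisfies

$$E\|\check m-\tilde m^F\|_n^2=E\|\check m-m\|_n^2-V_n(F). \tag{3.5}$$

*Step 1: under $F_0$, the series $e_s$ varies slowly.* Let $E_0$ denote expectation under $F_0$, and put

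$$G(\lambda)=\Big\|\sum_tg_te^{it\lambda}\Big\|_n^2,\qquad d\nu=G\,dF_0 .$$

By (3.4) and the definition of $\epsilon$,

$$\int d\nu=E_0\|e_0\|_n^2\le(1+C\epsilon)V. \tag{3.6}$$

For $0\le s\le k$, the estimator $T^{-s}u_s$ is linear and unbiased. Its risk under $F_0$ is at most $(1+C\epsilon)V$, by (3.4) and (3.6). By (3.5), its mean squared distance from $\tilde m^{F_0}$ is at most $C\epsilon V$. Hence $E_0\|T^{-s}e_s-e_0\|_n^2\le C\epsilon V$. Another use of (3.4) gives

$$\int|e^{is\lambda}-1|^2d\nu=E_0\|e_s-e_0\|_n^2\le C\epsilon V .$$

For $|\lambda|\le\pi$ we have $\min(1,k^2\lambda^2)\le Ck^{-1}\sum_{s=1}^k|e^{is\lambda}-1|^2$. Therefore

$$\int\min(1,k^2\lambda^2)\,d\nu\le C\epsilon V. \tag{3.7}$$

*Step 2: a comparison filter.* Let $\alpha_l(\zeta)=l^{-1}\sum_{j=0}^{l-1}\zeta^j$. With $\phi$ from (C3), set

$$w=1-(1-\phi\alpha_l)^p=\phi Q,\qquad Q=\alpha_l\sum_{j=0}^{p-1}(1-\phi\alpha_l)^j .$$

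The degree of $w$ is less than $k$. Since $w-1$ is divisible by $(\zeta-1)^p$, the coefficient vector of $w$ is unbiased. On the unit circle, $|w|\le|Q|\le2^p|\alpha_l|$. Parseval's identity then gives $\|w\|^2\le4^p/l$, so that $w\in\mathcal W_K$.

The function $|Q(e^{i\lambda})|^2$ is an even trigonometric polynomial of degree less than $k$. It is bounded by $4^p$ and equals one at $\lambda=0$. Bernstein's inequality for its second derivative yields

$$|Q(e^{i\lambda})|^2\le1+C\min(1,k^2\lambda^2).$$

Consider the linear unbiased estimator $\check m=\sum_jw_ju_j$. By (C3), (3.6) and (3.7),

$$E\|\check m-m\|_n^2=\int|w|^2G\,dF\le(1+\delta)\int|Q|^2d\nu\le(1+C\epsilon)V. \tag{3.8}$$

Put $\bar e_i=\sum_jw_je_{i+j}$. Summing (2.3) over the coordinates gives

$$\|\hat m-\check m\|_n^2\le\frac Kk\sum_{i=0}^{k-1}\|\bar e_i-\bar e_0\|_n^2 . \tag{3.9}$$

By (C3) and (3.7), the expectation of the right side is at most

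$$K\int\min(4,k^2\lambda^2)|w|^2G\,dF\le C\int\min(1,k^2\lambda^2)\,d\nu\le C\epsilon V. \tag{3.10}$$

*Step 3: a lower bound for the GLS risk.* Let $dF_1=|\chi|^2dF_0$. By (C3), $V_n(F)\ge V_n(F_1)$. On $\mathcal S$,

$$\chi(T)=I+\sum_{j=1}^{p-1}\frac{\chi^{(j)}(1)}{j!}(T-I)^j,$$

and Bernstein's inequality gives $|\chi^{(j)}(1)|\le l^j$. It follows from (3.4) that $\chi(T)^{-1}$ has norm at most $1+Cl/n$ on $(\mathcal S,\|\cdot\|_n)$, provided $\epsilon_0$ is small.

Take $n+l$ observations with error spectrum $F_0$ and filter them by $\chi(T)$. This produces $n$ observations with trend $\chi(T)m$ and error spectrum $F_1$. Fit their trend by GLS and apply $\chi(T)^{-1}$. The result is a linear unbiased estimator of $m$, and so

$$V_{n+l}(F_0)\le(1+Cl/n)V_n(F_1).$$

Consequently,

$$V_n(F)\ge(1-C\epsilon)V. \tag{3.11}$$

By (3.5), (3.8) and (3.11), $E\|\check m-\tilde m^F\|_n^2\le C\epsilon V$. Together with (3.9)–(3.11), this proves (3.2).

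The argument bounds $\|\hat m-\tilde m^F\|_n^2$ pathwise by a sum of squares of nonrandom linear forms in the errors, whose total expectation is at most $C\epsilon V_n(F)$. Minkowski's inequality in $L^{q/2}$ therefore gives (3.3). □

To verify (C3), consider a real polynomial $A(\zeta)=\prod_i(1-a_i\zeta)$ with $|a_i|\le1$ and $a_i\ne1$, and define

$$D(A)=\sum_i|1-a_i|^{-1}.$$

**Lemma 2.** *If $l\ge18D(A)$, there is $\psi_A\in\mathcal P_l$ such that $\psi_AA/A(1)\in\mathcal P_l$.*

*Proof.* See the Appendix. □

For $0\le d<1/2$, let $F_d$ have density $|1-e^{i\lambda}|^{-2d}$. Let $\mathcal A(d,l)$ be the class of all error processes satisfying (C2) with

$$dF=\sigma^2|\Theta/A|^2dF_d+dF_*,\qquad18\{D(A)+D(\Theta)+D(U)\}\le l .$$

Here $\sigma>0$, and $A,\Theta,U$ are polynomials of the above form and of any degrees. The polynomial $A$ has no zero on the unit circle, and $F_*$ is any finite symmetric measure carried by the zeros of $U$ on that circle.

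These are ARFIMA processes with merely uncorrelated innovations, plus cycles of arbitrary amplitudes. The roots may be arbitrarily close to the unit circle. If they stay away from the point $1$, their number may be of order $l$.

We use the known fact that $n^{1-2d}V_n(F_d)$ has a finite positive limit. For $p=1$ this is due to Adenstedt (1974); for general $p$ see Yajima (1988) and Dahlhaus (1995). Let $\rho_d$ be the limit superior of the ratio of the least squares risk to the GLS risk under $F_d$.

**Corollary 1.** *Fix $0\le d<1/2$.*

*(i) If $1\le l_n=o(n)$ and $\hat m$ is built with reference $F_d$, then*

$$\sup_{\mathcal A(d,l_n)}\frac{E\|\hat m-\tilde m^F\|_n^2}{V_n(F)}\to0 .$$

*For $d=0$, the supremum is $O(l_n/n)$.*

*(ii) If $1\le l_n=o(n)$ and $\hat m$ is built with a white noise reference, so that $d$ need not be known, then*

$$\limsup_{n\to\infty}\ \sup_{\mathcal A(d,l_n)}\frac{E\|\hat m-m\|_n^2}{V_n(F)}\le\rho_d .$$

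*(iii) If $l\ge26$ and $n\ge p+2$, every linear estimator has an unbounded ratio of risk to $V_n(F)$ over $m\in\mathcal S$ and $\mathcal A(d,l)$.*

*(iv) If $p=1$ and $\liminf l_n/n>0$, no estimator has risk at most $(1+o(1))V_n(F)$ uniformly over $m\in\mathcal S$ and $\mathcal A(0,l_n)$.*

*Proof.* Using Lemma 2, put

$$\phi=\frac{\psi_AA}{A(1)}\cdot\frac{\psi_UU}{U(1)}\cdot\psi_\Theta,\qquad\chi=\frac{\psi_\Theta\Theta}{\Theta(1)}\cdot\psi_A,\qquad c=\frac{\sigma^2\Theta(1)^2}{A(1)^2}.$$

These satisfy (C3) with reference $F_d$ and $\delta=0$. Part (i) now follows from Theorem 4. For $d=0$, $V_n(F_d)$ is exactly proportional to $1/n$, which gives the stated rate.

For (ii), the $g_t$ in (3.1) are least squares weights. Summation by parts gives $G(\lambda)\le C\min\{1,(N\lambda)^{-2}\}$. With $d\nu=G\,dF_d$, it follows that

$$\int\min(1,k^2\lambda^2)\,d\nu=O(n^{-2}k^{1+2d})=o(V_n(F_d)),$$

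while $\int d\nu\le(\rho_d+o(1))V_n(F_d)$. Use these bounds in place of (3.7) and (3.6) in Step 2, and apply (3.11) with reference $F_d$.

For (iii), a biased linear estimator has unbounded risk over $\mathcal S$. An unbiased one has a nonzero transfer function at some $\theta\in[\pi/2,\pi)$. Add a cycle of frequency $\theta$ to a process with spectrum $F_d$; here $18D(U)\le18\sqrt2<26$. As the amplitude grows, the risk diverges. But $V_n(F)$ stays bounded, because the cycle can be removed by the filter $U$.

For (iv), the class contains white noise. For a fixed, sufficiently large $b\ge2$ and all large $n$, it also contains the AR(1) process with variance one and coefficient $1-b/n$. For the latter, $V_n(F)\to2/(2+b)$.

If an estimator were efficient for both, Lemma 1 would give unbiased $w$ with

$$\|w\|^2\le\frac{1+o(1)}n,\qquad w'R(n)w\le\frac2{2+b}+o(1).$$

The first inequality implies $\|w-\mathbf 1/n\|^2=o(1/n)$. The largest eigenvalue of $R(n)$ is at most $n$, so $w'R(n)w$ has the same limit as the variance of the sample mean. That limit is $2(b-1+e^{-b})/b^2$, which exceeds $2/(2+b)$. This is a contradiction. □

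**Remark 5.** For a constant mean, $1/\rho_d>0.98$ for all $0\le d<1/2$; see Samarov and Taqqu (1988). By (ii), a single estimator therefore has asymptotic efficiency above 98% for each such $d$, uniformly over the unknown ARMA and cyclical components. We claim full efficiency only when $d$ is given. Part (iv) shows that the condition $l_n=o(n)$ cannot be relaxed in general.

**Remark 6.** Condition (C3) is not confined to rational spectra. Suppose that $dF=h\,dF_0$, with $\kappa^{-1}\le h\le\kappa$ everywhere and $1\le h\le1+\delta$ on $|\lambda|\le\eta$. Then (C3) holds with $l=O(\eta^{-1}\log(2\kappa))$, on taking $\phi=\chi$ to be a power of a moving average. In this example a fixed low-pass filter would suffice if $\kappa$ and $\eta$ were known. Part (iii) shows that no fixed filter suffices for $\mathcal A(d,l)$.

### 3.2 Harmonic regression at most frequencies

Consider now

$$y_t=\beta e^{i\theta t}+\bar\beta e^{-i\theta t}+z_t,\qquad t=1,\dots,n,$$

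where $\beta$ is complex and $\theta$ is known. Let $k\ge2$ and $N=n-k+1\ge3$. We take $\theta$ in the set $\Lambda=\{2\pi j/N:0<j<N/2\}$.

Call $w\in\mathbb C^k$ unbiased if $\sum_tw_te^{i\theta t}=1$ and $\sum_tw_te^{-i\theta t}=0$. Let $v_k(\theta)$ be the minimum of $w^*R(k)w$ over such $w$. This is the GLS variance for $k$ observations, with no restriction on the weights.

Put $Y=(y_{s+t})_{0\le s<N,\,1\le t\le k}$ and $u_\theta=N^{-1/2}(e^{i\theta s})_{0\le s<N}$. Let $M_\theta$ be the projection onto the span of $u_\theta$ and $\bar u_\theta$. Form the detrended sample autocovariance matrix

$$\hat R_\theta(k)=N^{-1}Y'(I-M_\theta)Y .$$

Let $\hat w$ minimize $w^*\hat R_\theta(k)w$ over unbiased $w$, taking the minimizer of least norm if there are several. Set $\hat\beta_\theta=N^{-1/2}u_\theta^*Y\hat w$. This is a real-data version of the amplitude estimator of Li and Stoica (1996).

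**Theorem 5.** *Under* (C2), *for every $x>0$,*

$$\frac1{|\Lambda|}\sum_{\theta\in\Lambda}P\Big(|\hat\beta_\theta-\beta|^2>x\,\frac kN\,v_k(\theta)\Big)\le\frac4{\sqrt x}+\frac{8k}N .$$

*Proof.* Let $Z=(z_{s+t})$, let $\Pi$ be the projection onto its column space, and put $h_\theta=\|\Pi u_\theta\|^2$. The vectors $u_\theta,\bar u_\theta$, $\theta\in\Lambda$, are orthonormal, and $\Pi$ is real. Hence $2\sum_\theta h_\theta\le\operatorname{tr}\Pi\le k$. Since $|\Lambda|\ge N/4$, the average of the $h_\theta$ is at most $2k/N$.

Let $\hat v=\hat w^*\hat R_\theta(k)\hat w$ and $a=Z\hat w$. Both $|u_\theta^*a|^2$ and $|\bar u_\theta^*a|^2$ are at most $h_\theta\|a\|^2$. Because $(I-M_\theta)Y=(I-M_\theta)Z$, we get $N\hat v\ge(1-2h_\theta)\|a\|^2$. Thus, when $h_\theta\le1/4$,

$$|\hat\beta_\theta-\beta|^2=N^{-1}|u_\theta^*a|^2\le2h_\theta\hat v .$$

If $w$ is the GLS weight vector, then $\hat v\le N^{-1}\|Zw\|^2$, and so $E\hat v\le v_k(\theta)$. The event in the theorem implies that at least one of

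$$h_\theta>\tfrac14,\qquad h_\theta>\sqrt x\,k/N,\qquad\hat v>\sqrt x\,v_k(\theta)/2$$

holds. By Markov's inequality, their average probabilities are at most $8k/N$, $2/\sqrt x$ and $2/\sqrt x$, respectively. □

The quantity $(k/N)v_k(\theta)$ is the variance obtained by averaging GLS estimators from $N/k$ independent stretches of length $k$, with $F$ known. Theorem 5 attains this order in probability at most frequencies, for every $k=o(n)$ and uniformly over all weakly stationary errors. It gives no guarantee at a prescribed frequency; such guarantees are supplied by Theorems 1 and 4.

## APPENDIX

*Proof of Lemma 2.* Let $|\zeta|=1$ and $u=1-\zeta$. We first show that, for every integer $M\ge2$,

$$|\alpha_M(\zeta)|^2\le\{1+(M^2-1)|u|^2/12\}^{-1}. \tag{A.1}$$

With $\zeta=e^{2ix}$ and $0<x\le\pi/2$, this is equivalent to

$$M^2\csc^2(Mx)-\csc^2x\ge(M^2-1)/3 .$$

The left side equals $\sum_{j=1}^{M-1}\csc^2(x+j\pi/M)$. On $|x|<\pi/M$ this sum is even and convex, with value $(M^2-1)/3$ at zero. For $\pi/M\le x\le\pi/2$, the left side is at least $M^2-M^2/4$. This proves (A.1).

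Now let $a$ be an inverse root of $A$. Put $\rho=|1-a|^{-1}\ge1/2$ and $b=a/(1-a)$. Then $|b|\le\rho$ and

$$\frac{1-a\zeta}{1-a}=1+bu .$$

For real $s$, the identity $2\operatorname{Re}u=|u|^2$ gives $|1+su|^2=1+(s+s^2)|u|^2$.

If $a$ is real, then $b+b^2\le\rho^2$, so that $|1+bu|\le1+\rho^2|u|^2/2$. If $a$ is not real, pair it with $\bar a$ and let $s=2\operatorname{Re}b$. Then $s+s^2\le8\rho^2$, and

$$|(1+bu)(1+\bar bu)|\le|1+su|+|b|^2|u|^2\le1+5\rho^2|u|^2 .$$

Take $M=\lceil8\rho\rceil$, so that $M^2-1\ge60\rho^2$. By (A.1), multiplying the real factor or the conjugate pair by $\alpha_M^2$ gives a real polynomial that equals one at $\zeta=1$ and has modulus at most one on the circle. Its degree is at most $16\rho+1\le18\rho$ for a real root, and at most $16\rho+2\le36\rho$ for a pair.

Let $\psi_A$ be the product of these multipliers $\alpha_M^2$. Then $\psi_A$ and $\psi_AA/A(1)$ both equal one at $\zeta=1$, are bounded by one on the circle, and have degree at most $18D(A)$. □
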